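# Logarithmic Regret for Pricing Finite Inventories under Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who prices several products over $T$ periods, with shared finite resources and an unknown demand function. For well-separated parametric demand, where each price is informative about the parameter, the best known regret is $O(\log^2T)$ and the known lower bound is $\Omega(\log T)$. We close this gap with a policy, Greedy-b, whose regret is $O(\log T)$ even when the resource constraints are degenerate. Under strict complementarity we find the optimal leading constant, and Greedy-b attains it. We then turn to nonparametric demand, for which known guarantees are of order $\sqrt T$ or worse. An extension, CB-Greedy-b, has logarithmic regret whenever the resource constraints pin down the optimal sales rates. Near every other demand function, regret of order $\sqrt T$ is unavoidable.

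## 1 Introduction

Network pricing is a basic bandit problem with resource constraints. In each period a seller posts prices and observes a random sale, which uses up resources that cannot be replaced. She has to learn the demand while making her stock last.

Each difficulty alone can be handled at logarithmic cost. With known demand and finite stock, regret $O(\log T)$ is attainable [6]. With unlimited stock and an unknown *well-separated* demand curve, the optimal regret is $\Theta(\log T)$ [4]. For the two together, Chen, Jasin and Duenyas [8] obtained $O(\log^2T)$, a logarithmic factor above the lower bound. To our knowledge this gap has remained open. Without a parametric model, the guarantees we know of are $\sqrt T$ at best, even for one product with scarce stock [9–12].

Our starting point is the regional bandit of Wang, Zhou and Shen [1], which has no resource constraints. Within a region, the parameter can be recovered by inverting the mean response of any one action, so greedy play is enough. Confidence bounds are needed only to choose among regions.

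Both halves of this idea carry over. A well-separated family is a single region. For nonparametric demand, the inventory itself creates regions. All demand functions whose optimal sales rates lie at one vertex of the inventory polyhedron share a target. The only thing left to learn is the price that produces those rates, and each posted price says something about it.

Our contributions are the following.

1. We give a policy, Greedy-b, with regret $O(\log T)$ for well-separated network pricing. It needs neither strict complementarity nor linear independence of the tight constraints.
2. Under strict complementarity its regret is at most $(\gamma+\kappa+o(1))\log T$. Here $\gamma$ is an explicit cost of learning and $\kappa$ an explicit cost of managing stock.
3. We prove a matching local minimax lower bound.
4. For nonparametric demand we determine when logarithmic regret is locally possible, and one policy achieves it in all such cases.

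## 2 Related Literature

### 2.1 Informative Actions

Greedy policies for arms that share a parameter were analyzed in [2, 3], and [1] combined them with confidence bounds across groups. Broder and Rusmevichientong [4] introduced well-separated demand. Our lower bounds borrow two of their tools, the van Trees inequality and the uninformative price. The logarithmic cost of finding the root of an unknown regression function goes back to Lai and Robbins [13]. None of these works has an inventory.

### 2.2 Pricing with Inventory

The model and its fluid benchmark are due to Gallego and van Ryzin [5]. Jasin [6] spreads each sales deviation evenly over the remaining periods, and our balancing phase is a projected version of his rule. For one product with known demand, Wang and Wang [7] showed that even the optimal policy can fall $\Omega(\log T)$ below the benchmark.

Besbes and Zeevi [9, 10] studied unknown demand. Nonparametric regret $\tilde O(\sqrt T)$ is known for one product [11] and for networks [12]. The closest work to ours is [8]. Our assumptions are of the same kind as theirs: smoothness, strongly concave revenue, an interior optimum and separation. Logarithmic regret is also known for nondegenerate bandits with knapsacks [14], but there the arms are finitely many and have positive gaps.

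## 3 Problem Formulation

There are $n$ products and $m$ resources. The consumption matrix $A\in\mathbb R_+^{m\times n}$ has nonzero rows $A_j$, and the initial stock is $Tc$ with $c>0$. In period $t$ the seller either closes or posts a price vector $p_t$ from a convex body $\mathcal P\subset\mathbb R^n$.

The sale $X_t\in\{0,e_1,\dots,e_n\}$ has conditional mean $\lambda_t=d(p_t)$, or $\lambda_t=0$ if she closes. Let $S_t=\sum_{u\le t}X_u$ and $\xi_t=X_t-\lambda_t$. The conditional covariance of $\xi_t$ is $V(\lambda_t)$, where $V(\lambda)=\operatorname{diag}(\lambda)-\lambda\lambda^\top$. A policy knows $T$, may randomize, and must ensure $AS_T\le Tc$.

**Assumption 1.** For known constants $\delta,K>0$:

(i) The map $d$ is a $C^2$ diffeomorphism from $\mathcal P$ onto a convex set $\Lambda$. Both $d$ and its inverse $p(\cdot)$ have $C^2$ norm at most $K$. At each price, all $n+1$ outcomes have probability at least $\delta$.

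(ii) The revenue $r(\lambda)=\lambda\cdot p(\lambda)$ satisfies $-\nabla^2r\succeq\delta I$.

(iii) On $\{\lambda\in\Lambda:A\lambda\le c\}$, $r$ has a maximizer $\lambda^*$. The ball of radius $\delta$ around $\lambda^*$ lies in $\Lambda$, and $r(\lambda^*)-\lambda^*\cdot\nabla r(\lambda^*)\ge\delta$.

The last inequality says that selling beats closing when resources are charged at their shadow prices. Write
$$p^*=p(\lambda^*),\quad g=\nabla r(\lambda^*),\quad H=-\nabla^2r(\lambda^*),\quad B=\{j:A_j\lambda^*=c_j\},$$
and $|x|_H^2=x^\top Hx$. By optimality, $g$ lies in the cone $\mathcal N=\{\sum_{j\in B}\pi_jA_j:\pi\ge0\}$. Equivalently,
$$g\cdot(\lambda-\lambda^*)\le0\quad\text{whenever }A\lambda\le c.\tag{1}$$

The regret is
$$R_T=Tr(\lambda^*)-\mathbb E\sum_{t\le T}r(\lambda_t),$$
with $r(0)=0$. Throughout, $C$ denotes constants that depend only on the dimensions and on $A,c,\mathcal P,\delta,K$.

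**Proposition 2.**

(a) If $d$ and $d'$ satisfy Assumption 1, their values of $\lambda^*$, $p^*$ and $g$ differ by at most $C\|d-d'\|_{C^1}$.

(b) Let $\ell_t=r(\lambda^*)+g\cdot(\lambda_t-\lambda^*)-r(\lambda_t)$. Then
$$R_T=\mathbb E\,g\cdot(T\lambda^*-S_T)+\sum_{t\le T}\mathbb E\,\ell_t.\tag{2}$$
The first term is nonnegative, and $C^{-1}|\lambda_t-\lambda^*|^2\le\ell_t\le C|\lambda_t-\lambda^*|^2$.

In particular $R_T\ge0$, so our upper bounds also hold against the best policy that knows $d$. Until Section 6, $d=d(\cdot;\theta)$ for an unknown $\theta$ in a convex body $\Theta\subset\mathbb R^q$.

**Assumption 3** (well-separated demand). Each $d(\cdot;\theta)$ satisfies Assumption 1, and $d$ is jointly $C^2$ with norm at most $K$. At every price $p\in p^*(\Theta)$,
$$|d(p;\theta)-d(p;\theta')|\ge\delta|\theta-\theta'|\quad\text{for all }\theta,\theta'\in\Theta.$$

This is the invertibility condition of [1] with exponent one. It holds, for example, for multinomial logit demand with unknown intercepts.

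Let $J=\partial_pd$ and $Z=\partial_\theta d$. The Fisher information of one period is $F=Z^\top V(d)^{-1}Z$. For $p\in p^*(\Theta)$ we put $M(p;\theta)=F^{-1}Z^\top V(d)^{-1}$. This matrix is bounded and Lipschitz, and $MZ=I$.

## 4 Algorithm and Regret Analysis

### 4.1 The Greedy-b Policy

The policy prices greedily for half of the season. It then fixes a sales plan and balances sales against it. Let $t_k=1^2+\dots+k^2$, and let $N$ be the largest $t_k$ not exceeding $T/2$.

> **Algorithm 1: Greedy-b**
>
> 1. **Greedy phase.** Start from any $\hat\theta_0\in\Theta$. For each $k$ with $t_k\le N$:
>    - Post $p=p^*(\hat\theta_{k-1})$ for $k^2$ periods, and let $\bar X_k$ be the average sale.
>    - Invert: $\theta_k^\circ\in\arg\min_{\theta'\in\Theta}|\bar X_k-d(p;\theta')|$.
>    - Refine: $\tilde\theta_k=\theta_k^\circ+M(p;\theta_k^\circ)(\bar X_k-d(p;\theta_k^\circ))$.
>    - Let $\hat\theta_k$ be the projection onto $\Theta$ of $\bar\theta_k=t_k^{-1}\sum_{j\le k}j^2\tilde\theta_j$.
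> 2. **Plan.** Let $\hat\theta$ be the last estimate, $\hat\lambda=\lambda^*(\hat\theta)$ and $\hat B=\{j:c_j-A_j\hat\lambda\le T^{-1/4}\}$. Let $\hat\Pi$ be the $H(\hat\theta)$-orthogonal projection with kernel $\{y:A_jy=0\text{ for all }j\in\hat B\}$.
> 3. **Balancing phase.** For $t\ge N$, set $y_t=t\hat\lambda-S_t$ and $x_t=\hat\Pi y_t/(T-t)$. Post $p_{t+1}=p(\hat\lambda+x_t;\hat\theta)$.
> 4. **Closing.** Close for good after the first period $t$ at which (a) $t\ge N$ and $|x_t|>\delta/2$, or (b) $T-t<2/\delta$, or (c) some product can no longer be supplied.

The refinement is Le Cam's one-step estimator. The projection $\hat\Pi$ gives the cheapest correction that keeps the tight resources on schedule. Its norm is bounded even when the tight rows are dependent.

### 4.2 Regret Analysis

Our first result is uniform over the family.

**Theorem 4.** Under Assumption 3, Greedy-b satisfies $\sup_{\theta\in\Theta}R_T(\theta)\le C\log T$ for all $T\ge2$.

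Call $\theta$ *regular* if it is interior to $\Theta$ and $g=\sum_{j\in B}\pi_jA_j$ with all $\pi_j>0$. Near a regular $\theta$, all parameters are regular, $B$ is constant and $p^*(\cdot)$ is $C^1$. To see this, apply the implicit function theorem to the maximization of $r$ on $\{A_j\lambda=c_j,\ j\in B\}$. The gradient at the maximizer stays in the relative interior of $\mathcal N$, and the other constraints stay slack.

Let $\Pi$ be the $H$-orthogonal projection with kernel $\{y:A_jy=0,\ j\in B\}$, and let $\Gamma=J\,\partial_\theta p^*$. Evaluating all matrices at the optimum, define
$$\gamma(\theta)=\tfrac12\operatorname{tr}(\Gamma^\top H\Gamma F^{-1}),\qquad\kappa(\theta)=\tfrac12\operatorname{tr}(\Pi^\top H\Pi V).$$

**Theorem 5.** At every regular $\theta$, Greedy-b satisfies
$$R_T(\theta)\le(\gamma(\theta)+\kappa(\theta)+o(1))\log T.$$
If the true $\theta$ replaces all estimates, the bound becomes $(\kappa(\theta)+o(1))\log T$.

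Period $t$ costs about $\gamma/t$ early in the season and $\kappa/(T-t)$ late in it. The two costs add because the estimation error moves $x_t$ by only $O(T^{-1/2}\log\frac{eT}{T-t})$, and the squares of these terms sum to a constant. The two extreme cases are as follows.

**Corollary 6.** Let $\theta$ be regular.

1. If no resource is tight, then $\kappa=0$.
2. If the tight rows have rank $n$ and $q=n$, then $\gamma=\kappa=\frac12\operatorname{tr}(HV)$.

In the second case $\Pi=I$ and $\lambda^*$ is locally constant. Hence $\Gamma=-Z$, and $ZF^{-1}Z^\top=V$ gives the claim.

## 5 Lower Bounds

The constant in Theorem 5 cannot be improved.

**Theorem 7.** Let $\theta_0$ be regular and let $\mathcal U$ be any neighborhood of it. Every policy satisfies
$$\liminf_{T\to\infty}\frac{R_T(\theta_0)}{\log T}\ge\kappa(\theta_0),\qquad\liminf_{T\to\infty}\ \sup_{\theta\in\mathcal U}\frac{R_T(\theta)}{\log T}\ge\gamma(\theta_0)+\kappa(\theta_0).$$

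We treat the two halves of the season separately. Put $R_T^{\rm early}=\sum_{t\le T/2}\mathbb E\ell_t$ and $R_T^{\rm late}=R_T-R_T^{\rm early}$. Both are nonnegative. The next two lemmas hold along any sequence of horizons.

**Lemma 8.** If $\theta$ is regular and $R_T(\theta)=O(\log T)$, then $R_T^{\rm late}(\theta)\ge(\kappa(\theta)-o(1))\log T$.

**Lemma 9.** Let $\theta_0$ be regular and $\epsilon>0$. Every sufficiently small ball around $\theta_0$ carries a prior $\nu$ with the following property. If $R_T=O(\log T)$ uniformly on the ball, then $\int R_T^{\rm early}\,d\nu\ge(\gamma(\theta_0)-\epsilon-o(1))\log T$.

To deduce Theorem 7, pass to horizons that attain the lower limit, which we may assume finite. Lemma 8 gives the first inequality. For the second, integrate Lemma 8 against $\nu$ using Fatou's lemma, add Lemma 9, and use the continuity of $\kappa$ at $\theta_0$.

By Theorems 5 and 7, the best policy that knows $\theta$ has regret $(\kappa+o(1))\log T$. In the second case of Corollary 6, not knowing the demand therefore doubles the leading term.

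## 6 Nonparametric Demand

Let $\mathcal D$ be the set of all functions satisfying Assumption 1. Define the *margin* $\Delta(d)$ as the distance from $g$ to the complement of $\mathcal N$, and call $d$ *pinned* if $\Delta(d)>0$. Equivalently, $\lambda^*$ is the unique maximizer of $g\cdot\lambda$ on $\{A\lambda\le c\}$. In that case $\lambda^*$ is a vertex.

A single product is pinned exactly when its stock has a positive shadow price. Several products are pinned if, for instance, each has its own stock with a positive shadow price.

### 6.1 CB-Greedy-b

We regard the demand functions pinned at one vertex as a region. Confidence bounds identify the region. Inside it, Greedy-b runs on a working model with one parameter per product. The model is wrong in general, but its error vanishes at the optimal price.

The policy takes a small constant $\eta_*$, a large constant $K_1$, and any fallback policy. The constants depend only on the known data.

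> **Algorithm 2: CB-Greedy-b**
>
> For $i=1,2,\dots$, set $\eta_i=2^{-i}\eta_*$ and $\epsilon_i=\eta_i^2/K_1$.
>
> 1. If stage $i$ would end after period $\sqrt T$, switch to the fallback.
> 2. Post each point of a minimal $\epsilon_i$-net of $\mathcal P$ for $\lceil K_1\epsilon_i^{-2}\log T\rceil$ periods.
> 3. Choose $\hat d\in\mathcal D$ within $\epsilon_i$ of all the empirical means. If none exists, go to the next stage.
> 4. If $\Delta(\hat d)>K_1\eta_i$, switch to Greedy-b on the family $d(p;\theta)=\hat d(p)+\theta$, $|\theta|\le\eta_i$.

After $n_0$ periods of these stages, the remaining stock is at least $T'c$, where $T'=T-\lceil Cn_0\rceil$ and $C\ge1$. The policy that takes over is run with horizon $T'$ and stock $T'c$.

### 6.2 Regret Analysis

**Theorem 10.** Suppose the fallback has regret at most $\Phi(T)$ on $\mathcal D$, with $\Phi$ nondecreasing. Then CB-Greedy-b satisfies $R_T(d)\le\Phi(T)+C\sqrt T$ for all $d\in\mathcal D$. If $d$ is pinned, then
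$$R_T(d)\le C\big(1+\Delta(d)^{-(2n+4)}\big)\log T$$
for all $T\ge2$ at which the right side is at most $\sqrt T$.

Theorem 7, applied to the family $d+\theta$, shows that order $\log T$ is necessary at a pinned $d$. No other instance admits this rate locally.

**Theorem 11.** Suppose $d\in\mathcal D$ is not pinned. For all large $T$ there is a function $d_T$ with $\|d_T-d\|_{C^2}=O(T^{-1/4})$, satisfying Assumption 1 with constants $(\delta/2,2K)$, such that every policy has
$$\max\{R_T(d),R_T(d_T)\}=\Omega(\sqrt T).$$

## 7 An Example

Take one product, $A=1$, and the purchase probability $d(p;\theta)=(1-\theta p)^2$, which is the demand curve used in [1]. Choose price and parameter ranges on which Assumption 3 holds. Then $r(\lambda)=(\lambda-\lambda^{3/2})/\theta$, whose unconstrained maximizer is $4/9$. The optimal constant is
$$\gamma+\kappa=\frac{3\sqrt c\,(1-c)}{4\theta}\quad\text{if }c<\tfrac49,\qquad\gamma+\kappa=\frac5{36\,\theta}\quad\text{if }c>\tfrac49.$$
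It falls by half as $c$ crosses $4/9$. The case $c=4/9$ is degenerate, and Theorem 4 still applies to it.

## 8 Conclusion

Well-separated network pricing has regret $O(\log T)$, and the optimal constant at regular parameters is $\gamma+\kappa$. Without a parametric model, logarithmic regret is locally attainable exactly at the pinned demand functions. We have not determined the leading constant at degenerate parameters or in the nonparametric problem. We have also not optimized the dependence on the margin or the computational cost of Algorithm 2.

## Appendix

We write $\|\cdot\|_k$ for the $L^k$ norm and assume that $T$ exceeds a constant. We use Burkholder's inequality in the following form. If a martingale starts at zero and has increments bounded by constants $a_u$, its running maximum has $L^4$ and $L^8$ norms at most $C(\sum a_u^2)^{1/2}$.

### A. Proof of Proposition 2

(a) Mark the quantities of $d'$ with a prime. Let $h=\|d-d'\|_{C^1}$, $\lambda^\circ=d(p^{*\prime})$ and $u=|\lambda^\circ-\lambda^*|$. Since $\nabla r(d(p))=p+J(p)^{-\top}d(p)$ and the inverse Jacobians are bounded,
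$$|\lambda^\circ-\lambda^{*\prime}|+|\nabla r(\lambda^\circ)-g'|\le Ch.$$
Applying (1) to both functions gives $(g-g')\cdot(\lambda^{*\prime}-\lambda^*)\le0$. Together with strong concavity, this yields
$$\delta u^2\le(g-\nabla r(\lambda^\circ))\cdot(\lambda^\circ-\lambda^*)\le Ch(u+h).$$
Thus $u\le Ch$. The claims follow because $p(\cdot)$ and $\nabla r$ are Lipschitz.

(b) Identity (2) follows from $\mathbb ES_T=\sum_t\mathbb E\lambda_t$, and holds whether or not the stock is respected. The sign of the first term follows from (1) and $AS_T\le Tc$. The bounds on $\ell_t$ come from Taylor's theorem in open periods and from Assumption 1(iii) in closed ones. ∎

### B. Proofs of Theorems 4 and 5

With Theorem 10 in mind, the two lemmas below allow a slightly wrong model. They assume that the family satisfies Assumption 3 and that, for some $\theta\in\Theta$, the true demand obeys
$$|d(p)-d(p;\theta)|\le\eta\,|p-p^*(\theta)|\quad\text{for all }p\in\mathcal P.\tag{3}$$
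Here $\eta\le\eta_0$ for a small constant $\eta_0=1/C$, and $\lambda^*$ means $\lambda^*(\theta)$. Theorems 4 and 5 use $\eta=0$.

We analyze the *virtual* process that ignores closing rule (c) and has unlimited stock. Let $\sigma\ge N$ be its closing time.

**Lemma 12.** We have $\|\hat\theta_k-\theta\|_4\le\|\bar\theta_k-\theta\|_4\le Ct_k^{-1/2}$. Moreover, $\|\lambda_t-\lambda^*\|_4\le Ct^{-1/2}$ for $t\le N$, and
$$\|S_N-N\lambda^*\|_4+\|y_N\|_4\le C\sqrt T.$$

*Proof.* Let $p$ be the price of block $j$, and put $\zeta_j=\bar X_j-d(p;\theta)$. Separation gives $|\theta_j^\circ-\theta|\le2|\zeta_j|/\delta$. Expand $d(p;\cdot)$ at $\theta_j^\circ$. Since $MZ=I$ and $M$ is Lipschitz,
$$\tilde\theta_j-\theta=M(p;\theta)\zeta_j+O(|\zeta_j|^2).$$
Let $\bar\xi_j$ be the average noise in the block. By (3) and Proposition 2(a), $\zeta_j=\bar\xi_j+O(\eta|\hat\theta_{j-1}-\theta|)$. Separation also bounds the diameter of $\Theta$. Therefore
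$$\bar\theta_k-\theta=\frac1{t_k}\sum_{u\le t_k}M(p_u;\theta)\xi_u+\frac1{t_k}\sum_{j\le k}j^2\,O\big(|\bar\xi_j|^2+\eta|\hat\theta_{j-1}-\theta|\big).\tag{4}$$

The martingale term has $L^4$ norm $O(k^{-3/2})$. Since $\|\bar\xi_j\|_8^2\le C/j^2$, the terms $|\bar\xi_j|^2$ contribute $O(k^{-2})$. With $a_k=\max_{0\le j\le k}(j+1)^{3/2}\|\hat\theta_j-\theta\|_4$, the remaining terms contribute at most $C\eta a_kk^{-3/2}$.

Projection onto $\Theta$ does not increase the error, so $a_k\le C+C\eta a_k$. For small $\eta_0$ this gives $a_k\le C$, and (4) yields the first claim. The second follows because $|d(p^*(\theta'))-\lambda^*|\le C|\theta'-\theta|$. Summing it and adding the noise gives the third. ∎

**Lemma 13.** For $N\le t<T$, let $x_t^*=\max_{N\le u\le t\wedge\sigma}|x_u|$. Then
$$\|x_t^*\|_4\le C(T-t)^{-1/2},\qquad|x_\sigma|\le C,\qquad\mathbb E(T-\sigma)\le C.$$
The real and virtual processes differ with probability at most $C/T$.

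*Proof.* For $N\le t<\sigma$, write $\lambda_{t+1}=\hat\lambda+x_t+\beta_t$. By (3),
$$|\beta_t|\le C|\hat\theta-\theta|+C\eta|x_t|.$$
We have $y_{t+1}=y_t-x_t-\beta_t-\xi_{t+1}$ and $\hat\Pi x_t=x_t$. Hence
$$x_{t\wedge\sigma}=x_N-W_t-\sum_{u=N+1}^{t\wedge\sigma}\frac{\hat\Pi\beta_{u-1}}{T-u},\qquad W_t=\sum_{u=N+1}^{t\wedge\sigma}\frac{\hat\Pi\xi_u}{T-u}.\tag{5}$$
Lemma 12 and Burkholder's inequality give
$$\|x_t^*\|_4\le\frac C{\sqrt T}\log\frac{eT}{T-t}+\frac C{\sqrt{T-t}}+C\eta\sum_{u=N+1}^t\frac{\|x_{u-1}^*\|_4}{T-u}.$$
The first term is at most $C(T-t)^{-1/2}$. So $b=\max_t(T-t)^{1/2}\|x_t^*\|_4$ satisfies $b\le C+C\eta b$, and hence $b\le C$.

The vector $x_N$ and the increments of $x$ are bounded, so $|x_\sigma|\le C$. If $T-t\ge2/\delta$, then
$$\mathbb P(\sigma\le t)\le\mathbb P(x_t^*>\delta/2)\le C(T-t)^{-2}.$$
Summing over $t$ gives $\mathbb E(T-\sigma)\le C$.

It remains to bound the probability that rule (c) applies at some $t<\sigma$. There are three cases.

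- *It applies by time $N$.* Since $NA\lambda^*\le Tc/2$, this requires $|S_N-N\lambda^*|\ge T/C$. The probability is $O(T^{-2})$.
- *It applies later to some $j\in\hat B$.* This cannot happen. Here $A_jy_t=A_j\hat\Pi y_t$, so the remaining stock is at least $(T-t)A_j(\hat\lambda+x_t)$. Each coordinate of $(T-t)(\hat\lambda+x_t)$ is at least $1$.
- *It applies later to some $j\notin\hat B$.* The remaining stock is at least $T^{3/4}+A_jy_t$. Summing the increments of $y$ gives $\|\max_{N\le t\le\sigma}|y_t|\|_4\le C\sqrt T$. By Markov's inequality the probability is $O(1/T)$. ∎

**Proof of Theorem 4.** By Lemma 13, the real and virtual regrets differ by at most $C$. We apply (2) to the virtual process.

The vector $\hat g=g(\hat\theta)$ is a combination of the rows in $\hat B$, so $\hat g\cdot y_\sigma=(T-\sigma)\,\hat g\cdot x_\sigma$. Therefore
$$g\cdot(T\lambda^*-S_T)=Tg\cdot(\lambda^*-\hat\lambda)+(g-\hat g)\cdot y_\sigma+(T-\sigma)(g\cdot\hat\lambda+\hat g\cdot x_\sigma).$$
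By (1) at $\hat\theta$ and Proposition 2(a),
$$g\cdot(\lambda^*-\hat\lambda)\le(g-\hat g)\cdot(\lambda^*-\hat\lambda)\le C|\hat\theta-\theta|^2.$$
Also $\|g-\hat g\|_2\|y_\sigma\|_2\le C$. Each of the three terms thus has expectation at most $C$.

For $N\le t<\sigma$ we have $|\lambda_{t+1}-\lambda^*|\le C(|x_t|+|\hat\theta-\theta|)$. Lemmas 12 and 13 now give
$$\sum_{t\le T}\mathbb E|\lambda_t-\lambda^*|^2\le\sum_{t\le N}\frac Ct+\sum_{t=N}^{T-1}\frac C{T-t}+C\,\mathbb E(T-\sigma)\le C\log T.\tag{6}$$
Proposition 2(b) completes the proof. ∎

**Proof of Theorem 5.** The first term of (2) and the closed periods cost $O(1)$, as above. For every $\epsilon>0$,
$$\ell_t\le(\tfrac12+\epsilon)|\lambda_t-\lambda^*|_H^2+C_\epsilon|\lambda_t-\lambda^*|^4.$$
The fourth moments sum to $O(1)$ by Lemmas 12 and 13. It remains to evaluate the quadratic terms.

*Greedy phase.* In (4) the remainder is $O(k^{-2})=o(t_k^{-1/2})$ in $L^4$. Since $p_u\to p^*$ in probability, $t_k$ times the covariance of the martingale term tends to $MVM^\top=F^{-1}$. As $\theta$ is interior, the projection is active with probability tending to zero. The $L^4$ bound provides uniform integrability, so
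$$t_k\,\mathbb E(\hat\theta_k-\theta)(\hat\theta_k-\theta)^\top\to F^{-1}.$$
In block $k+1$ we have $\lambda_t-\lambda^*=\Gamma(\hat\theta_k-\theta)+o(|\hat\theta_k-\theta|)$. Hence
$$\sum_{t\le N}\mathbb E|\lambda_t-\lambda^*|_H^2=O(1)+\sum_{k\ge1:\,t_{k+1}\le N}(2\gamma+o(1))\frac{(k+1)^2}{t_k}=(2\gamma+o(1))\log T.$$

*Balancing phase.* By (5), on $\{t<\sigma\}$ the vector $\lambda_{t+1}-\lambda^*$ equals $-W_t$ plus an error of $L^2$ norm at most $CT^{-1/2}\log\frac{eT}{T-t}$. The squares of these norms sum to $O(1)$. By Cauchy–Schwarz, the errors change the quadratic sum by $O(\sqrt{\log T})$.

Orthogonality of martingale increments gives
$$\sum_{t=N}^{T-1}\mathbb E|W_t|_H^2\le\sum_{u=N+1}^{T-1}\frac{\mathbb E\operatorname{tr}(\hat\Pi^\top H\hat\Pi V(\lambda_u))}{T-u}.$$
Since $\|\hat\lambda-\lambda^*\|_4=O(T^{-1/2})$, we have $\mathbb P(\hat B=B)\to1$, and so $\hat\Pi\to\Pi$ in probability. Moreover $\mathbb E|\lambda_u-\lambda^*|\le C(T-u)^{-1/2}$. The right side is therefore $(2\kappa+o(1))\log T$.

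Letting $\epsilon\to0$ proves the first claim. If $\theta$ is known, the greedy phase has $\ell_t=0$, which proves the second. ∎

### C. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** Fix $\epsilon\in(0,1)$. For $\rho>0$, define the convex function
$$f(x)=\begin{cases}\frac12|x|_H^2,&|x|_H\le\rho,\\ \rho|x|_H-\rho^2/2,&|x|_H>\rho.\end{cases}$$
Put $z_t=\Pi(t\lambda^*-S_t)$ and $w_t=\Pi(\lambda_{t+1}-\lambda^*)$. For small $\rho$,
$$\ell_{t+1}\ge(1-\epsilon)f(w_t),\qquad g\cdot(T\lambda^*-S_T)\ge\rho|z_T|_H\ge f(z_T).\tag{7}$$

For the first inequality, use $|w_t|_H\le|\lambda_{t+1}-\lambda^*|_H$. In a fixed neighborhood of $\lambda^*$ it then follows from Taylor's theorem. Outside that neighborhood it follows from Proposition 2(b) and $f\le\rho|\cdot|_H$.

For the second, feasibility gives $g\cdot(T\lambda^*-S_T)=\sum_{j\in B}\pi_j|A_jz_T|$. As all $\pi_j>0$, this is a norm of $z_T$ on the range of $\Pi$.

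Let $s=T-t$ and $\Psi_t=(s+1)f(z_t/(s+1))$. For $s\ge1$, convexity gives
$$\Psi_t\le f(w_t)+sf\Big(\frac{z_t-w_t}s\Big),\qquad\text{while}\qquad\Psi_{t+1}=sf\Big(\frac{z_t-w_t-\Pi\xi_{t+1}}s\Big).$$
Condition on the past and on the action in period $t+1$. By Jensen's inequality, $\Psi_{t+1}+f(w_t)-\Psi_t$ has nonnegative conditional mean. If $s$ is large and $|z_t|_H\le\rho s/2$, the arguments of $f$ with denominator $s$ lie in its quadratic part. The conditional mean is then at least
$$\frac{\operatorname{tr}(\Pi^\top H\Pi V(\lambda_{t+1}))}{2s}\ge\frac{\kappa-C|\lambda_{t+1}-\lambda^*|}s.$$
Sum over $\lfloor T/2\rfloor\le t<T$. Using (7), $\Psi\ge0$ and $\Psi_T=f(z_T)$, we get
$$\frac{R_T^{\rm late}}{1-\epsilon}\ge\sum_{\log^2T\le s\le T/2}\frac{\kappa\,\mathbb P(|z_t|_H\le\rho s/2)-C\,\mathbb E|\lambda_{t+1}-\lambda^*|}s.\tag{8}$$

By hypothesis, (2) and (7), both $\mathbb E|z_T|$ and $\sum_u\mathbb E|\lambda_u-\lambda^*|^2$ are $O(\log T)$. Writing $z_t=z_T+\sum_{u>t}\Pi(\lambda_u-\lambda^*+\xi_u)$ gives
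$$\mathbb E|z_t|=O\big(\log T+\sqrt{s\log T}\big).$$
The probabilities in (8) therefore tend to one uniformly. The subtracted terms sum to $o(1)$ by Cauchy–Schwarz. So the right side of (8) is $(\kappa-o(1))\log T$, and we let $\epsilon\to0$. ∎

**Proof of Lemma 9.** We use the matrix van Trees inequality (see [15]). Suppose the likelihood is smooth, and the prior $\nu$ has a smooth, compactly supported density with finite information matrix $F_\nu$. If $\psi$ is $C^1$, every estimator $\hat\psi$ satisfies
$$\mathbb E(\hat\psi-\psi)(\hat\psi-\psi)^\top\succeq\bar G\Big(F_\nu+\int F_{\rm data}\,d\nu\Big)^{-1}\bar G^\top,\qquad\bar G=\int\partial_\theta\psi\,d\nu.$$

Take such a prior on the ball of radius $\rho$ around $\theta_0$, and take $\psi=p^*$. Let $\hat p_t=p_t$ if a price within $\sqrt\rho$ of $p^*(\theta_0)$ is posted, and $\hat p_t=p^*(\theta_0)$ otherwise. A subscript $0$ denotes evaluation at the optimum of $\theta_0$.

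Fix $\epsilon'>0$. For small $\rho$ and all $\theta$ in the ball,
$$\ell_t\ge\tfrac{1-\epsilon'}2\,|J_0(\hat p_t-p^*(\theta))|_{H_0}^2.$$
In the first case of the definition of $\hat p_t$, this follows from continuity of the Jacobian and Hessian. In the second, the left side is at least $\rho/C$ and the right side is at most $C\rho^2$.

The first $t$ periods have information $\sum_{u\le t}\mathbb E_\theta F(p_u;\theta)$, with closed periods contributing zero. Each summand is within $C\,\mathbb E_\theta|\lambda_u-\lambda^*|$ of $F(p^*(\theta);\theta)$. By hypothesis and Cauchy–Schwarz, these errors sum to $O(\sqrt{t\log T})$. So for small $\rho$, large $T$ and $t\ge\log^2T$,
$$F_\nu+\int F_{\rm data}\,d\nu\preceq(1+\epsilon')\,tF_0.$$
Applying the van Trees inequality to $\hat p_{t+1}$ gives
$$\int\mathbb E_\theta\ell_{t+1}\,d\nu\ge\frac{1-\epsilon'}{1+\epsilon'}\cdot\frac{\operatorname{tr}(\bar G^\top J_0^\top H_0J_0\bar GF_0^{-1})}{2t}.$$
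The trace tends to $2\gamma(\theta_0)$ as $\rho\to0$. Summing over $\log^2T\le t\le T/2-1$ proves the lemma. ∎

### D. Proofs of Theorems 10 and 11

**Proof of Theorem 10.**

*Accuracy.* At most $\sqrt T$ empirical means are computed. By Hoeffding's inequality, for large $K_1$ each is within its $\epsilon_i$ of the truth, except on an event of total probability at most $1/T$. That event costs $O(1)$, and we exclude it.

Then $\hat d$ exists at every stage and $\|\hat d-d\|_\infty\le C\epsilon_i$. On a convex body, the Landau–Kolmogorov inequality gives $\|h\|_{C^1}\le C(\|h\|_\infty\|h\|_{C^2})^{1/2}$. Hence $\|\hat d-d\|_{C^1}\le\eta_i$ for large $K_1$. By Proposition 2(a), we may also assume $|g(\hat d)-g(d)|\le K_1\eta_i$.

*The region is correct.* Suppose the test in step 4 succeeds, and put $v=\lambda^*(\hat d)$. Then $g(d)$ is interior to the cone $\mathcal N$ of $\hat d$. So $v$ is the unique maximizer of $g(d)\cdot\lambda$ on $\{A\lambda\le c\}$, and (1) gives $\lambda^*(d)=v$.

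*The working model is admissible.* The revenue of $\hat d+\theta$ is $\hat r(\lambda-\theta)+\theta\cdot\hat p(\lambda-\theta)$, where $\hat r$ and $\hat p$ belong to $\hat d$. Its Hessian is $\nabla^2\hat r(\lambda-\theta)+O(\eta_i)$, and its gradient at $v$ is $g(\hat d)+O(\eta_i)$. For small $\eta_*$ and large $K_1$, every member therefore has optimum $v$. The family satisfies Assumption 3 with constants independent of $\hat d$ and $i$.

Let $p^*$ be the true optimal price and $\theta=d(p^*)-\hat d(p^*)$. Then $|\theta|\le\eta_i$ and $p^*(\theta)=p^*$. Since $d-\hat d$ is $\eta_i$-Lipschitz, (3) holds with $\eta=\eta_i$. We choose $\eta_*\le\eta_0$.

*Regret within the region.* Lemmas 12 and 13 now apply, and so does (6). Here $\hat\lambda=v$. The tight rows have rank $n$, so $\hat\Pi=I$. For the virtual process, the first term of (2) is
$$\mathbb E\big[(T'-\sigma)\,g\cdot(v+x_\sigma)\big]\le C.$$
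By Proposition 2(b) for the true $d$, Greedy-b has regret at most $C\log T$.

*Total.* The initial stages and the shortened horizon cost at most $Cn_0\le C\sqrt T$. This proves the first claim.

Now let $d$ be pinned. The argument for the region, with $d$ and $\hat d$ exchanged, shows that $\Delta(\hat d)\ge\Delta(d)-K_1\eta_i$. The test therefore succeeds once $2K_1\eta_i<\Delta(d)$. Stage $i$ lasts at most $C\eta_i^{-(2n+4)}\log T$ periods, so success occurs within $C(1+\Delta(d)^{-(2n+4)})\log T$ periods. If this is at most $\sqrt T$, the fallback is never reached, and the second claim follows. ∎

**Proof of Theorem 11.** Since $g\in\mathcal N$ is not interior, a supporting hyperplane gives a unit vector $w$ with $g\cdot w=0$ and $A_jw\le0$ for $j\in B$. Put $h=g-p^*$, so that $|h|\ge\delta$ by Assumption 1(iii). With $\epsilon=T^{-1/4}$, define
$$Q^{-\top}=I+\epsilon\,wh^\top/|h|^2,\qquad d_T(p)=\lambda^*+Q(d(p)-\lambda^*).$$

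For large $T$, the function $d_T$ satisfies Assumption 1(i) and (ii) with the relaxed constants. Also $d_T(p^*)=\lambda^*$, and its revenue $r_T$ has gradient $p^*+Q^{-\top}h=g+\epsilon w$ at $\lambda^*$.

Let $\lambda_T^*$ be its constrained maximizer. Comparing with the feasible point $\lambda^*+\epsilon w/C$, and then using (1), we obtain
$$\epsilon^2/C\le r_T(\lambda_T^*)-r_T(\lambda^*)\le\epsilon|\lambda_T^*-\lambda^*|-\tfrac\delta4|\lambda_T^*-\lambda^*|^2.$$
Thus $\epsilon/C\le|\lambda_T^*-\lambda^*|\le C\epsilon$. The upper bound verifies Assumption 1(iii). The lower bound shows that the optimal price $p_T^*$ of $d_T$ satisfies $|p_T^*-p^*|\ge\epsilon/C$.

Let $E$ be the event that a price within $|p_T^*-p^*|/2$ of $p^*$ is posted in at least half of the periods. By Proposition 2(b),
$$R_T(d)+R_T(d_T)\ge\frac{T\epsilon^2}C\big(\mathbb P_d(E^c)+\mathbb P_{d_T}(E)\big).$$
All outcome probabilities are at least $\delta/2$, so the chain rule gives
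$$\mathrm{KL}(\mathbb P_d,\mathbb P_{d_T})\le C\epsilon^2\sum_t\mathbb E_d|\lambda_t-\lambda^*|^2\le C\epsilon^2R_T(d).$$
The Bretagnolle–Huber inequality [16] states that $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Therefore either $R_T(d)\ge\sqrt T$, or the divergence is at most $C$ and $R_T(d)+R_T(d_T)\ge\sqrt T/C$. ∎
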